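# A Short Proof that Targeted Augmentations Improve Out-of-Domain Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that sees few training domains can come to rely on features that predict the label only in those domains. Gao, Sagawa, Koh, Hashimoto, and Liang (2023) proved, in a linear setting, that randomizing these features with *targeted augmentations* lowers the expected out-of-domain (OOD) risk. Their proof rests on tail bounds for the extreme eigenvalues of a Wishart matrix. We give a short proof that uses only the normal equations, one orthogonal projection, and the variance of a sample mean. It also gives a stronger theorem: the logarithmic factors and the assumption on the variance ratio disappear. For the parameters of their simulation, the range in which improvement is guaranteed grows from 240–311 training domains to 7–498.

## 1 Introduction

A classifier trained on a few camera traps sees only a few backgrounds. Some background features, such as habitat, remain informative at new cameras, while others correlate with the label by accident. Gao et al. (2023) proposed targeted augmentations, which resample the second kind of feature and keep the first.

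Their main theoretical result (their Theorem 3) concerns linear regression with $D$ training domains and $p$ domain-dependent features, of which $k$ are robust. It states that targeted augmentations strictly lower the expected OOD risk when $D$ and $p-D$ both exceed suitable multiples of $k\log p$. Their proof, the only one we know of, expands the risk in the eigenbasis of a Wishart matrix. It then applies the tail bounds of Zhu (2012), maximizes a rational function over the resulting interval, bounds the failure event separately, and solves a quadratic inequality.

Is control of the eigenvalues necessary? We show that it is not. The error of the targeted model is a contraction applied to an average of $D$ independent centered vectors, so one variance computation bounds its normalized excess risk by $(k+1)/D$. The unaugmented model lies in a random subspace of dimension at most $D$, so its normalized excess risk is at least $1-D/p$. The theorem follows by subtraction.

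The complete proof is in Appendices A.1–A.4 and relies on no cited result. Gao et al. also prove an intermediate upper bound that improves with the variance ratio. Our proof does not need that bound, but we separately derive a stronger form of it, again without concentration inequalities.

## 2 Problem setting

We work in the linear setting of Gao et al. (2023), writing $k\ge 1$ for their $p_{\mathsf{robust}}$ and $p$ for their $p_{\mathsf{dom}}$.

**Data distribution.** Fix $\sigma,\tau>0$, and let $\gamma^2=\tau^2/\sigma^2$ be the variance ratio. A domain is described by a vector
$$\mu=[\mu_{\mathsf{robust}},\mu_{\mathsf{spu}}]\sim\mathcal N(0,\tau^2I_p),\qquad \mu_{\mathsf{robust}}\in\mathbb R^k .$$
An example from this domain has input $x=[x_{\mathsf{obj}},x_{\mathsf{noise}},x_{\mathsf{dom}}]$ and label $y$, where
$$x_{\mathsf{dom}}=[x_{\mathsf{d:robust}},x_{\mathsf{d:spu}}]=\mu+\sigma\xi,\qquad y=\beta_{\mathsf{obj}}^\top x_{\mathsf{obj}}+\beta^\top\mu+\sigma_\varepsilon\varepsilon .$$
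Here $\beta=[\beta_{\mathsf{robust}},0]\in\mathbb R^p$. The variables $x_{\mathsf{obj}},x_{\mathsf{noise}},\xi,\varepsilon$ are standard Gaussian, independent of each other and of $\mu$.

**OOD risk.** The risk $R^{\mathsf{OOD}}(\theta)$ is the mean of $(y-\theta^\top x)^2$ over a fresh domain and a fresh example. Let $\theta^*$ be its minimizer, the oracle model. We write
$$\mathcal E(\theta)=R^{\mathsf{OOD}}(\theta)-R^{\mathsf{OOD}}(\theta^*),\qquad C=\frac{\tau^2\gamma^2\|\beta_{\mathsf{robust}}\|^2}{1+\gamma^2}.$$

## 3 Data augmentation

**Augmentation types.** Each augmentation keeps $y$ and replaces a block of $x$ by an independent draw from that block's population marginal. *Generic* augmentation replaces $x_{\mathsf{noise}}$, *domain-invariant* augmentation replaces $x_{\mathsf{dom}}$, and *targeted* augmentation replaces $x_{\mathsf{d:spu}}$.

**Training.** The training distribution is the uniform mixture of $D\ge1$ independently drawn domains $\mu^{(1)},\dots,\mu^{(D)}$. As in the original analysis, each domain supplies infinitely many examples. The models $\hat\theta^{(\mathsf{unaug})}$, $\hat\theta^{(\mathsf{gen})}$, $\hat\theta^{(\mathsf{inv})}$, and $\hat\theta^{(\mathsf{tgt})}$ minimize the mean squared error on this distribution under the corresponding augmentation. Expectations in the theorems are over the training domains.

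## 4 Analysis

### 4.1 Reduction to ridge regression

Every model above gets the weights on $x_{\mathsf{obj}}$ and $x_{\mathsf{noise}}$ exactly right (Appendix A.1). We therefore identify a model with its weights $\theta\in\mathbb R^p$ on $x_{\mathsf{dom}}$. Let
$$W=\frac1D\sum_{d=1}^D z^{(d)}z^{(d)\top},\qquad z^{(d)}=\mu^{(d)}/\tau\sim\mathcal N(0,I_p).$$
Feature noise acts as a ridge penalty, and the normal equations of the unaugmented model can be written as
$$(I+\gamma^2W)(\hat\theta-\theta^*)=(W-I)\theta^* .$$
The targeted model satisfies the same equation in the $k$ robust coordinates. Excess risk is proportional to $\|\hat\theta-\theta^*\|^2$, so we only need to estimate this distance.

### 4.2 Theory

**Overview.** Like Gao et al., we compare a lower bound for unaugmented training with an upper bound for targeted augmentations. The main change is in the upper bound. Full proofs are in Appendix A.

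**Lower bound with no or generic augmentations.** The first bound is Theorem 1 of Gao et al. We keep their idea of measuring the error in directions that the training domains miss, but we need no eigendecomposition.

**Theorem 1** (Lower bound without augmentations). *If $D<p$, then*
$$\mathbb E\,\mathcal E(\hat\theta^{(\mathsf{unaug})})\ge C\Big(1-\frac Dp\Big).$$

*Proof sketch.* The model lies in the span of the training domains. On average, this span captures a fraction $D/p$ of $\|\theta^*\|^2$. ∎

Generic augmentation produces the same model, so it obeys the same bound. Domain-invariant augmentation produces $\theta=0$, whose excess risk is exactly $C$.

**Upper bound with targeted augmentations.** The next bound places no condition on $D$ or $\gamma$.

**Theorem 2** (Upper bound with targeted augmentations). *For every $D\ge1$,*
$$\mathbb E\,\mathcal E(\hat\theta^{(\mathsf{tgt})})\le C\,\frac{k+1}{D}.$$

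*Proof sketch.* Work in the robust coordinates. Since $I+\gamma^2W\succeq I$, the error is no longer than $(W-I)\theta^*$. This vector is an average of $D$ independent centered vectors, each with mean squared norm $(k+1)\|\theta^*\|^2$. ∎

**The improvement in expected OOD risk.** Subtracting the two bounds gives the main theorem.

**Theorem 3** (Targeted augmentations lower OOD risk). *For every $\gamma>0$ and $1\le D<p$,*
$$\mathbb E\big[R^{\mathsf{OOD}}(\hat\theta^{(\mathsf{unaug})})-R^{\mathsf{OOD}}(\hat\theta^{(\mathsf{tgt})})\big]\ \ge\ C\Big(1-\frac Dp-\frac{k+1}{D}\Big).\tag{1}$$
*If $\beta_{\mathsf{robust}}\neq0$, the right side is positive whenever*
$$2(k+1)<D<p-2(k+1).\tag{2}$$

This contains Theorem 3 of Gao et al. That theorem asserts positivity when $\gamma^2>1$, $k$ is sufficiently small relative to $p$, and
$$\frac{4\gamma^4}{(\gamma^2-1)^2}(k+2)\log(2p)<D<p-4(k+2)\log(2p).\tag{3}$$
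Condition (3) implies (2), because $\gamma^4/(\gamma^2-1)^2>1$ and $\log(2p)>1/2$. The assumption $\beta_{\mathsf{robust}}\ne0$ is implicit in their statement, since otherwise both models equal the oracle.

Their simulation uses $k=5$, $p=505$, and $\gamma^2=10$. For these values, (3) covers $240\le D\le311$, while the right side of (1) is positive for $7\le D\le498$.

**Dependence on the variance ratio.** Theorem 2 does not show the benefit of a large $\gamma^2$. The same normal equations recover it. The following result is not used in the proof of Theorem 3.

**Theorem 4** (Refined upper bound). *If $D\ge6(k+2)$, then*
$$\mathbb E\,\mathcal E(\hat\theta^{(\mathsf{tgt})})\le C\,\frac{7(k+2)}{D(1+\gamma^2)^2}.$$

*Proof sketch.* In the robust coordinates, the error has norm at most $\|(W-W^{-1})\theta^*\|/(1+\gamma^2)$. The second moment of this quantity can be computed exactly. ∎

Theorem 4 implies both the main-text and the appendix versions of Theorem 2 of Gao et al. (Appendix A.5). It improves their rate from $O(\log D/D)$ to $O(1/D)$.

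## 5 Related work

**Targeted augmentations.** The setting, the formulas for the estimators, Theorem 1, and the plan of comparing two bounds are due to Gao et al. (2023). Our contribution is the shorter argument and the stronger bounds in Theorems 2–4.

**Lower bounds for models in the span of the data.** It is well known that a linear combination of a few training inputs cannot approximate a typical target. See Warmuth & Vishwanathan (2005), and Warmuth et al. (2024) for related bounds on rotation-invariant algorithms. The proof of Theorem 1 is an instance of this argument.

**Ridge regression without matrix concentration.** Writing the difference between empirical and population ridge solutions as a resolvent applied to a centered sample mean is a standard device in kernel regression (Smale & Zhou, 2007). We borrow it for Theorem 2. It applies directly here because the OOD oracle is itself the population ridge solution, so there is no regularization bias to bound. Mourtada & Rosasco (2022) also avoid matrix concentration, using exchangeability and operator convexity. They assume bounded covariates and compare with the unregularized optimum. The inverse Wishart moment used for Theorem 4 is classical (von Rosen, 1988), and we include a standard derivation.

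## 6 Conclusion

In the linear setting, the benefit of targeted augmentations follows from a dimension count and a variance computation. Without augmentation, the expected excess OOD risk is at least $C(1-D/p)$. With targeted augmentation, it is at most $C(k+1)/D$. These bounds do not settle whether targeted augmentations help for every $D$ when $\gamma^2>1$, and we leave that question open.

## A Proofs

### A.1 Models and excess risk

In every distribution we consider, $x_{\mathsf{obj}}$, $x_{\mathsf{noise}}$, and $\varepsilon$ are centered and independent of each other and of $(\mu,x_{\mathsf{dom}})$. They contribute
$$\|\theta_{\mathsf{obj}}-\beta_{\mathsf{obj}}\|^2+\|\theta_{\mathsf{noise}}\|^2+\sigma_\varepsilon^2$$
to the mean squared error. Every minimizer makes the first two terms zero, so we drop these coordinates and the constant $\sigma_\varepsilon^2$.

For weights $\theta\in\mathbb R^p$ on $x_{\mathsf{dom}}$, the remaining residual is $(\beta-\theta)^\top\mu-\sigma\theta^\top\xi$. Its mean square is
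$$\tau^2(\beta-\theta)^\top A(\beta-\theta)+\sigma^2\|\theta\|^2,\tag{4}$$
where $A=I$ for the OOD risk and $A=W$ for unaugmented training.

**Oracle model.** Completing the square in (4) with $A=I$ gives
$$\theta^*=\frac{\gamma^2}{1+\gamma^2}\beta,\qquad \mathcal E(\theta)=(\sigma^2+\tau^2)\|\theta-\theta^*\|^2,\qquad C=(\sigma^2+\tau^2)\|\theta^*\|^2.\tag{5}$$

**Unaugmented model.** Setting the gradient of (4) to zero with $A=W$ gives
$$\hat\theta=\gamma^2W(\beta-\hat\theta).\tag{6}$$
Generic augmentation leaves the training distribution unchanged, so it gives the same model.

**Targeted model.** A resampled block of $x_{\mathsf{dom}}$ is centered and independent of everything else. It contributes only $\sigma^2+\tau^2$ times the squared norm of its weights, so those weights are zero. Hence $\hat\theta^{(\mathsf{inv})}=0$ and $\hat\theta^{(\mathsf{tgt})}=[\hat v,0]$, where $\hat v\in\mathbb R^k$ minimizes (4) in the robust coordinates.

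Let $V$ be the upper-left $k\times k$ block of $W$, and write $\theta^*=[v,0]$. As in (6), $\hat v=\gamma^2V(\beta_{\mathsf{robust}}-\hat v)$. By (5), this reads $(I+\gamma^2V)\hat v=(1+\gamma^2)Vv$. Subtracting $(I+\gamma^2V)v$ from both sides gives
$$(I+\gamma^2V)(\hat v-v)=(V-I)v.\tag{7}$$

### A.2 Proof for Theorem 1

Let $\Pi$ be the orthogonal projection onto the span of $z^{(1)},\dots,z^{(D)}$. By (6), $\hat\theta^{(\mathsf{unaug})}$ lies in this span. By rotation invariance, $\mathbb E\,\Pi$ is a multiple of $I$. Its trace is at most $D$, so $\mathbb E\,\Pi\preceq(D/p)I$. Therefore
$$\mathbb E\|\hat\theta^{(\mathsf{unaug})}-\theta^*\|^2\ \ge\ \mathbb E\|(I-\Pi)\theta^*\|^2\ =\ \theta^{*\top}(I-\mathbb E\,\Pi)\theta^*\ \ge\ \Big(1-\frac Dp\Big)\|\theta^*\|^2 .$$
Multiply by $\sigma^2+\tau^2$ and use (5). ∎

### A.3 Proof for Theorem 2

Since $I+\gamma^2V\succeq I$, equation (7) gives $\|\hat v-v\|\le\|(V-I)v\|$.

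The vector $(V-I)v$ is the average of $D$ independent copies of the centered vector $(zz^\top-I)v$, where $z\sim\mathcal N(0,I_k)$. Rotating $v$ onto the first coordinate axis, we get
$$\mathbb E\|(V-I)v\|^2=\frac{\|v\|^2}{D}\,\mathbb E\Big[(z_1^2-1)^2+\sum_{j=2}^kz_1^2z_j^2\Big]=\frac{k+1}{D}\|v\|^2.\tag{8}$$
Multiply by $\sigma^2+\tau^2$ and use (5). ∎

### A.4 Proof for Theorem 3

Subtracting the bound of Theorem 2 from that of Theorem 1 gives (1). Moreover,
$$1-\frac Dp-\frac{k+1}D=\Big(1-\frac Dp\Big)\Big(1-\frac{k+1}{D}-\frac{k+1}{p-D}\Big).$$
Under (2), both fractions in the last factor are less than $1/2$, so the product is positive. Finally, $C>0$ when $\beta_{\mathsf{robust}}\ne0$. ∎

This completes the proof of the main theorem.

### A.5 Proof for Theorem 4

The matrix $V$ is almost surely invertible. For every $\lambda>0$ we have $(1+\gamma^2\lambda)(1+1/\lambda)\ge1+\gamma^2$, and so
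$$(1+\gamma^2)\,\frac{|\lambda-1|}{1+\gamma^2\lambda}\le\Big|\lambda-\frac1\lambda\Big| .$$
Applying this to (7) in an eigenbasis of $V$ gives
$$(1+\gamma^2)^2\|\hat v-v\|^2\le\|(V-V^{-1})v\|^2=\|Vv\|^2+\|V^{-1}v\|^2-2\|v\|^2.\tag{9}$$

Put $t=(k+2)/D\le1/6$. By (8) and $\mathbb EV=I$, we have $\mathbb E\|Vv\|^2\le(1+t)\|v\|^2$.

For the second term we use Lemma 1 below. With $n=D-k-2\ge2$, the denominator in that lemma is $(n+2)(n^2-1)\ge n^3$. Hence
$$\mathbb E\|V^{-1}v\|^2\le\frac{\|v\|^2}{(1-t)^3}\le\frac{\|v\|^2}{1-3t}\le(1+6t)\|v\|^2 .$$
The right side of (9) therefore has mean at most $7t\|v\|^2$, and (5) finishes the proof. ∎

**Lemma 1** (Classical inverse Wishart moment). *If $D>k+3$, then*
$$\mathbb E\|V^{-1}v\|^2=\frac{D^2(D-1)}{(D-k)(D-k-1)(D-k-3)}\,\|v\|^2 .$$

*Proof.* By rotation invariance and scaling, take $v=e_1$. Write $DV=Z^\top Z$, where $Z=[a,Y]$ is a $D\times k$ standard Gaussian matrix with first column $a$. Decompose $a=Yc+\rho$ with $Y^\top\rho=0$, and set $Q=\|\rho\|^2$. (If $k=1$, then $Y$ and $c$ are empty.) Then $Z^\top Z\,[1,-c]=Z^\top\rho=Qe_1$, so
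$$(Z^\top Z)^{-1}e_1=[1,-c]/Q.\tag{10}$$

Given $Y$, the vectors $Yc$ and $\rho$ are projections of $a$ onto orthogonal subspaces. They are therefore independent, with $c\sim\mathcal N(0,(Y^\top Y)^{-1})$ and $Q\sim\chi^2_{D-k+1}$. In particular, $Q$ is independent of $c$, and
$$\mathbb EQ^{-1}=\frac1{D-k-1},\qquad \mathbb EQ^{-2}=\frac1{(D-k-1)(D-k-3)} .$$

By (10) and symmetry, each diagonal entry of $(Z^\top Z)^{-1}$ has mean $1/(D-k-1)$. Applying this fact to $Y$, which has $k-1$ columns, gives
$$\mathbb E\|c\|^2=\mathbb E\operatorname{tr}(Y^\top Y)^{-1}=\frac{k-1}{D-k}.$$
By (10) again, $\mathbb E\|V^{-1}e_1\|^2=D^2(1+\mathbb E\|c\|^2)\,\mathbb EQ^{-2}$, which is the stated value. ∎

**Recovering the earlier upper bound.** The general form of Theorem 2 of Gao et al. takes $\gamma^2>1$ and $0<r_0\le1$, and assumes
$$\eta:=\sqrt{2(k+2)\log(4Dk/r_0)/D}<1 .$$
It concludes that
$$\mathbb E\,\mathcal E(\hat\theta^{(\mathsf{tgt})})\le C\Big(\frac{r_0}D+\frac{\eta^2}{(1+\gamma^2(1-\eta))^2}\Big).\tag{11}$$

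The assumption forces $D>6\log4>8$, so $2\log(4Dk/r_0)\ge2\log36>7$. Thus $7(k+2)/D<\eta^2<1$. Theorem 4 applies and bounds the expected excess risk by $C\eta^2/(1+\gamma^2)^2$, which is at most the right side of (11).

Their main-text version takes $r_0=1$ and replaces $1-\eta$ in (11) by any $r$ with $0<r<1-\eta$. This only enlarges the bound, so that version follows as well.
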